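# A Short Proof of the Deviation Comparison Theorem for Market Scoring Rules

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study binary market scoring rules (MSRs) with risk-averse or risk-seeking agents. The main theorem of Karimi and Dimitrov (2018) uses ratios of marginal utilities to characterize when one MSR keeps an agent's report closer to her belief than another. We prove this theorem from one tangent-line inequality and an exchange of the roles of belief and report. The scores need only be continuous and strictly proper, and are never differentiated. Our statement corrects a reversed inequality in the original. The original definition of deviation presupposes that optimal reports are unique. We prove uniqueness for risk-averse agents. For risk-seeking agents we retain it as a hypothesis, and show that both implications can fail without it. For continuously differentiable scores and unique reports, we also recover the relation between deviation and market depth.

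**Key words:** prediction markets, market scoring rules, risk aversion, risk seeking, deviation, market depth

## 1. Introduction

Prediction markets reward participants for probability estimates of a future event. In a market scoring rule (Hanson 2003), a myopic risk-neutral agent does best by reporting her belief. An agent with a nonlinear utility generally reports something else, and the distance between her report and her belief is called her *deviation*. A market organizer choosing between two MSRs would like to know which one induces less deviation.

Karimi and Dimitrov (2018, Theorem 1) answer this question for a binary event. To each report they attach the ratio of the agent's marginal utilities in the two outcomes. In essence, one MSR has lower deviation at every belief exactly when its ratio is closer to 1 at every report. Their results on liquidity are built on this theorem.

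Their proof, the only one we know of, rests on three lemmas. These differentiate the convex representation of a proper scoring rule, locate the optimal report through a first-order condition, and show that every report is made at some belief. The two MSRs are then compared at two different optimal reports, so each implication needs its own argument to bring the comparison to a common report. One of the four combinations of risk attitude and side of the market estimate is written out.

Our contributions are as follows. 1) We prove the theorem from a single lemma, with no representation theorem and no derivatives of scores. Given the lemma, both implications in all four combinations follow at once, because the two sides of the theorem are violated by the same belief–report pairs. 2) We settle two points in the statement. The displayed inequalities must be reversed, and the uniqueness of reports, implicit in the original, is automatic for concave utilities and cannot be dropped for convex ones. 3) We give short derivations of the liquidity results for agents with unique reports, assuming continuously differentiable scores where market depth is concerned.

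The whole proof of the theorem consists of Lemma 1 and the argument following it in Appendix A.

## 2. Related Work and Background

We recall MSRs in Section 2.1, review the work on risk attitudes that we draw on in Section 2.2, and give the model in Section 2.3. References to numbered statements of Karimi and Dimitrov (2018) are to the manuscript version of their paper.

### 2.1. Scoring Rules and Market Scoring Rules

Let $\omega\in\{0,1\}$ be the outcome, and let $E_p$ denote expectation when $\omega=1$ has probability $p$. A scoring rule $X(q,\omega)$ is *strictly proper* (Savage 1971) if

$$
E_p[X(p,\omega)]>E_p[X(q,\omega)]\qquad\text{for all distinct } p,q\in[0,1]. \tag{1}
$$

When the current market estimate is $r^{(0)}$, the corresponding MSR $\mathcal X$ pays a report $q$ the amount

$$
x_\omega(q)\triangleq\mathcal X\big(q,r^{(0)},\omega\big)=X(q,\omega)-X\big(r^{(0)},\omega\big).
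$$

For a second MSR $\mathcal Y$ we write $Y$ and $y_\omega$.

### 2.2. Risk Attitudes in Scoring Rules and Market Scoring Rules

It is well known that an interior optimal report equals the agent's belief reweighted by her marginal utilities. This relation appears in Kadane and Winkler (1988), in Chakraborty and Das (2015) for risk-averse agents in MSRs, and in Lemma 2 of Karimi and Dimitrov (2018). Solving it for the belief gives the risk correction of Offerman et al. (2009), and our function $B_{\mathcal X}$ below is that correction for an MSR.

Peysakhovich and Plagborg-Møller (2012) and Armantier and Treich (2013) study the direction of the bias under risk aversion, and the latter also study its dependence on the size of payments. Chambers et al. (2019) characterize optimal reports for much more general preferences by duality. Liu and Saona (2026) instead design rules that are proper for a known exponential utility.

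We claim no novelty for the reweighting relation, for the monotonicity of proper scores (see Schervish 1989), or for the continuity of a unique maximizer (Berge 1963). Bounding a concave objective by its tangent is also standard. We prove what we need of these facts. Our contribution is to combine them into a single sign identity, valid for both risk attitudes, from which the comparison theorem can be read off.

### 2.3. Model Set-up

Scoring rules are strictly proper and continuous on $[0,1]$. To include the logarithmic rule, we allow $X(0,1)$ and $X(1,0)$ to be $-\infty$, with $0\cdot(-\infty)=0$. All other scores are finite. The estimate $r^{(0)}$ is any point of $[0,1]$ at which the scores are finite.

The utility $u:\mathbb R\to\mathbb R$ is strictly increasing, differentiable, and either concave or convex. Hence $u'$ is positive, monotone, and continuous. We set $u(-\infty)=\lim_{z\to-\infty}u(z)$. This setting contains the smooth rules and twice differentiable utilities of Karimi and Dimitrov (2018), and it needs no bound on the Arrow–Pratt measure.

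An agent with belief $p$ chooses $q\in[0,1]$ to maximize

$$
V_p(q)=p\,u(x_1(q))+(1-p)\,u(x_0(q)).
$$

A maximizer exists by continuity. We say that *reports are unique* if there is exactly one maximizer for every $p$. We then denote it by $r_{\mathcal X}(p)$, suppressing $u$ and $r^{(0)}$.

## 3. Deviation

In this section we state the comparison theorem, describe the idea of its proof, and relate the statement to the original one.

**Definition 1 (Deviation)** *When reports are unique, the deviation in $\mathcal X$ is*

$$
\mathcal F^u_{\mathcal X}\big(p,r^{(0)}\big)=|r_{\mathcal X}(p)-p|.
$$

For a report $q$ with finite scores, put

$$
R_{\mathcal X}(q)=\frac{u'(x_1(q))}{u'(x_0(q))},\qquad
B_{\mathcal X}(q)=\frac{q}{q+(1-q)R_{\mathcal X}(q)}. \tag{2}
$$

Lemma 1, in Appendix A, shows that the agent reports more than $q\in(0,1)$ exactly when her belief exceeds $B_{\mathcal X}(q)$. Thus $r_{\mathcal X}$ and $B_{\mathcal X}$ describe the same curve in the open unit square. Each side of Theorem 1 says that the curve of $\mathcal X$ lies between the diagonal and the curve of $\mathcal Y$. One side checks this belief by belief, and the other checks it report by report.

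**Theorem 1** *Let $\mathcal X$ and $\mathcal Y$ be two MSRs with current estimate $r^{(0)}$, and let $u$ be concave (convex). In the convex case, suppose that reports are unique in both MSRs; in the concave case this always holds. Then*

$$
\forall p\in[0,1]:\ \mathcal F^u_{\mathcal X}\big(p,r^{(0)}\big)\le\mathcal F^u_{\mathcal Y}\big(p,r^{(0)}\big) \tag{3}
$$

*if and only if, for every $q\in[0,1]$ with finite scores,*

$$
\begin{cases}
R_{\mathcal X}(q)\le(\ge)\ R_{\mathcal Y}(q), & q\le r^{(0)},\\
R_{\mathcal X}(q)\ge(\le)\ R_{\mathcal Y}(q), & q\ge r^{(0)}.
\end{cases} \tag{4}
$$

The statement departs from the original wording in two respects.

First, display (16) of Karimi and Dimitrov (2018) has the two ratios interchanged, while (A17) in their proof agrees with (4). The interchanged version is false. Take $u(z)=-e^{-z}$, $r^{(0)}=1/2$, $X(q,\omega)=-(q-\omega)^2$, and $Y=2X$. Then $R_{\mathcal X}(q)=e^{1-2q}$ and $R_{\mathcal Y}=R_{\mathcal X}^2$. So (4) holds, and hence so does (3), but the interchanged inequalities fail at every $q\ne1/2$.

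Second, we make uniqueness explicit. The original presupposes it: its equations (14) and (15) treat the maximizer as a number, and its Lemma 3 treats it as a continuous function of the belief. Risk seeking is compatible with uniqueness. For example, $V_p$ is strictly concave when $u(z)=e^z$ and $X$ is the logarithmic rule scaled by $b\in(0,1)$. Proposition 1 shows that uniqueness cannot be replaced by a tie-breaking convention.

**Proposition 1** *Let $u(z)=e^z$ and $r^{(0)}=0.51$, and drop the requirement that reports be unique. There are pairs of real-valued, smooth, strictly proper rules for which:*

*i) (4) holds, but (3) fails however ties are broken;*

*ii) (4) fails, but the two MSRs have the same optimal reports at every belief, so that (3) holds when ties are broken alike.*

## 4. Deviation and Liquidity

In this section we recover the liquidity results of Karimi and Dimitrov (2018) from Theorem 1.

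### 4.1. Inverse Liquidity and Deviation

Corollary 1, which corresponds to their Corollary 1, says that larger stakes lead to larger deviation.

**Corollary 1** *Suppose that $x_\omega(q)$ lies weakly between $0$ and $y_\omega(q)$ for all $q$ and $\omega$. Then (3) holds for every $u$ for which reports are unique in both MSRs.*

Multiplying a market's liquidity parameter by $b>1$ replaces $\mathcal X$ with $b\mathcal X$. By Corollary 1 this weakly increases deviation, which is the content of their Theorem 2.

### 4.2. Market Depth and Deviation

Suppose now that the scores are continuously differentiable on $(0,1)$, and put $D_{\mathcal X}(q)=X(q,1)-X(q,0)$. By (1), $qx_1'(q)+(1-q)x_0'(q)=0$, so

$$
x_1'(q)=(1-q)D_{\mathcal X}'(q),\qquad x_0'(q)=-qD_{\mathcal X}'(q). \tag{5}
$$

In the cost-function form of the market (Abernethy et al. 2013), the price at outstanding shares $(s_1,s_0)$ maximizes $qs_1+(1-q)s_0-E_q[X(q,\omega)]$. By (5), an interior price $q$ satisfies $D_{\mathcal X}(q)=s_1-s_0$. The *market depth* at that price, the reciprocal of $\partial q/\partial s_1$, is therefore $D'_{\mathcal X}(q)$. The implication from (ii) to (i) below is their Theorem 3.

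**Corollary 2** *For scores that are continuously differentiable on $(0,1)$, the following are equivalent:*

*i) $D'_{\mathcal X}\le D'_{\mathcal Y}$ on $(0,1)$.*

*ii) (3) holds for every $r^{(0)}\in(0,1)$ and every $u$ for which reports are unique in both MSRs.*

*iii) There is a twice differentiable $u$ with $u''(0)\ne0$ such that, for every $r^{(0)}\in(0,1)$, reports are unique in both MSRs and (3) holds.*

## 5. Conclusion

For a binary event and unique reports, comparing deviations and comparing ratios of marginal utilities are two ways of ordering the same pair of curves. Strict properness and the tangent lines of the utility are enough to identify those curves. When a risk-seeking agent has several optimal reports at some belief, condition (4) is in general neither necessary nor sufficient. We leave open what should replace it for such agents.

## Appendix A: Proofs

Throughout, "between" includes the endpoints. In Lemma 1 we drop the subscript $\mathcal X$.

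**Lemma 1** *i) The payment $x_1$ is strictly increasing and $x_0$ is strictly decreasing. In particular, the only optimal reports at beliefs $0$ and $1$ are $0$ and $1$, respectively.*

*ii) Reports are unique if $u$ is concave. Whenever reports are unique,*

$$
\operatorname{sgn}\big(r(p)-q\big)=\operatorname{sgn}\big(p-B(q)\big)\qquad\text{for all } p\in[0,1],\ q\in(0,1). \tag{A1}
$$

*Proof.* i) Let $0<q<t<1$. By (1), the affine function $s\mapsto E_s[x_\omega(t)-x_\omega(q)]$ is negative at $s=q$ and positive at $s=t$. It is therefore negative at $0$ and positive at $1$. This is the claim on $(0,1)$, and continuity extends it to $[0,1]$.

ii) For $p,q\in(0,1)$, put

$$
c=E_p\big[u'(x_\omega(q))\big]>0,\qquad \pi=p\,u'(x_1(q))/c .
$$

By (2), $\pi=q$ exactly when $p=B(q)$. A concave (convex) $u$ lies below (above) its tangents at $x_1(q)$ and $x_0(q)$. Hence, for every report $t$,

$$
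V_p(t)-V_p(q)\ \le(\ge)\ c\,E_\pi\big[X(t,\omega)-X(q,\omega)\big]. \tag{A2}
$$

Let $u$ be concave. If $p=B(q)$, then $\pi=q$, and by (1) the right side of (A2) is negative for all $t\ne q$. So $q$ is the unique optimal report at belief $B(q)$. By part (i), the positive continuous function $R$ is nonincreasing, so the odds $B(q)/(1-B(q))=q/\big((1-q)R(q)\big)$ increase strictly and continuously from $0$ to $\infty$. Thus $B$ is an increasing bijection of $(0,1)$ with inverse $r$. Together with $r(0)=0$ and $r(1)=1$, this gives uniqueness and (A1).

Let $u$ be convex, with unique reports, and fix $q\in(0,1)$. If $r(p)=q$, then $p\in(0,1)$ and the left side of (A2) is at most $0$ for every $t$. Taking $t=\pi$ and using (1) forces $\pi=q$, that is, $p=B(q)$. The function $p\mapsto r(p)-q$ is continuous,[^1] negative at $0$, positive at $1$, and can vanish only at $B(q)$. The intermediate value theorem gives (A1). □

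[^1]: This is the usual argument for a unique maximizer. The function $V_p(q)$ is continuous in $q$ and jointly upper semicontinuous, also when a score is $-\infty$. If $p_n\to p$ and $r(p_n)\to a$, then $V_p(a)\ge\limsup V_{p_n}(r(p_n))\ge\lim V_{p_n}(t)=V_p(t)$ for all $t\in(0,1)$. So $a$ is optimal, and $a=r(p)$. Compactness of $[0,1]$ gives continuity.

**Theorem 1** *For concave $u$, and for convex $u$ with unique reports in both MSRs, (3) and (4) are equivalent.*

*Proof.* By Lemma 1-i, $x_1\le0\le x_0$ to the left of $r^{(0)}$ and $x_0\le0\le x_1$ to the right, and likewise for $\mathcal Y$. So for concave (convex) $u$, both ratios are at least (at most) $1$ on the left, and at most (at least) $1$ on the right. Condition (4) therefore says that $R_{\mathcal X}(q)$ lies between $1$ and $R_{\mathcal Y}(q)$. By continuity it suffices to consider $q\in(0,1)$, so by (2), condition (4) is equivalent to

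$$
\forall q\in(0,1):\quad B_{\mathcal X}(q)\text{ lies between } q\text{ and } B_{\mathcal Y}(q). \tag{A3}
$$

For $p\in(0,1)$, taking $q=p$ in (A1) shows that $r(p)-p$ has the sign of $R(p)-1$ in each MSR. Beliefs $0$ and $1$ are reported truthfully. The two reports are thus never on opposite sides of $p$, and (3) is equivalent to

$$
\forall p\in[0,1]:\quad r_{\mathcal X}(p)\text{ lies between } p\text{ and } r_{\mathcal Y}(p). \tag{A4}
$$

Finally, (A1) gives, for all $p\in[0,1]$ and $q\in(0,1)$,

$$
\begin{aligned}
\max\{p,r_{\mathcal Y}(p)\}<q<r_{\mathcal X}(p)&\iff B_{\mathcal X}(q)<p<\min\{q,B_{\mathcal Y}(q)\},\\
r_{\mathcal X}(p)<q<\min\{p,r_{\mathcal Y}(p)\}&\iff \max\{q,B_{\mathcal Y}(q)\}<p<B_{\mathcal X}(q).
\end{aligned}
$$

Statement (A4) fails exactly when some pair $(p,q)$ satisfies one of the left sides. Statement (A3) fails exactly when some pair satisfies one of the right sides. Hence they are equivalent. □

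*Proof of Proposition 1.* In both parts, $X(q,\omega)=-100(q-\omega)^2$. After division by $e^{24.01}$, the expected utility in $\mathcal X$ is

$$
p\,e^{-100(1-q)^2}+(1-p)\,e^{2-100q^2}. \tag{A5}
$$

i) Let $Y=X+100Z$, where $Z(q,1)=3q^2-2q^3$ and $Z(q,0)=\tfrac34-2q^3$. Since $\frac{\partial}{\partial q}E_p[Y(q,\omega)]=(200+600q)(p-q)$, the rule $Y$ is strictly proper. Moreover $R_{\mathcal Y}(q)/R_{\mathcal X}(q)=e^{300(q^2-0.51^2)}$, so (4) holds.

At $p=3/4$, the expected utilities in $\mathcal X$ and $\mathcal Y$ are positive multiples of

$$
3e^{-100(1-q)^2}+e^{2-100q^2}
\qquad\text{and}\qquad
e^{-200q^3}\Big(3e^{-100(1-q)^2+300(q^2-0.51^2)}+e^{2-100q^2}\Big).
$$

The first exceeds $7$ at $q=0$ and is below $4$ on $[1/4,1]$. The second exceeds $e^{21}$ at $q=1$ and is below $11$ on $[0,1/4]$. So every optimal report in $\mathcal X$ has deviation greater than $1/2$, and every optimal report in $\mathcal Y$ has deviation less than $1/2$.

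ii) Take a nonzero smooth function $\varphi$ with compact support in $I=(0.4,0.5)$, scaled so that $|\varphi|+|\varphi'|+|\varphi''|\le1$. Let

$$
Y(q,\omega)=X(q,\omega)+\varphi(q)+(\omega-q)\varphi'(q).
$$

Since $\frac{\partial}{\partial q}E_p[Y(q,\omega)]=(200+\varphi''(q))(p-q)$, the rule $Y$ is strictly proper. The payments of the two MSRs agree outside $I$ and differ by at most $1$ on $I$. In the normalization of (A5), both expected utilities are therefore at most $e^{-13}$ on $I$, and at least $1/2$ at one of $q=0$ and $q=1$. So the two MSRs have the same optimal reports at every belief. However, $R_{\mathcal Y}/R_{\mathcal X}=e^{\varphi'}$ exceeds $1$ somewhere in $I$, which violates (4). □

*Proof of Corollary 1.* By Lemma 1-i and the hypothesis, $y_1\le x_1\le0\le x_0\le y_0$ to the left of $r^{(0)}$, and the reverse chain holds to the right. Since $u'$ is positive and monotone, (4) holds, and Theorem 1 gives (3). □

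*Proof of Corollary 2.* Assume (i). By Lemma 1-i, $0\le D'_{\mathcal X}\le D'_{\mathcal Y}$. Integrating (5) from $r^{(0)}$ gives the hypothesis of Corollary 1, and (ii) follows.

Statement (ii) implies (iii) with $u(z)=-e^{-z}$.

Assume (iii), and fix $r^{(0)}\in(0,1)$. The function $R_{\mathcal Y}-R_{\mathcal X}$ vanishes at $r^{(0)}$, and its derivative there is

$$
\frac{u''(0)}{u'(0)}\Big(D'_{\mathcal Y}\big(r^{(0)}\big)-D'_{\mathcal X}\big(r^{(0)}\big)\Big).
$$

For concave (convex) $u$, Theorem 1 makes this derivative nonpositive (nonnegative), while $u''(0)$ is negative (positive). This proves (i). □
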